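\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qi}{\mathbb{Q}(\mathrm{i})}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Prescribed Eigenvalues via a Main-Diagonal Submatrix:\\
Sharp Lower Bounds on Parameters and Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a complex square matrix with an $m\times m$ main-diagonal block, and $k\ge2$ distinct numbers outside the spectra of the matrix and of the complementary submatrix. Under simplicity and rank hypotheses, Eslahchi and Kokabifar compute the least spectral norm of a perturbation of the block that makes these numbers eigenvalues. They maximize a singular value over $k(k-1)$ real parameters. We prove that, for fixed $k$ and near every matrix satisfying these hypotheses, the distance has algebraic degree $\Theta(m^{(k-1)^2+1})$ on the matrices that satisfy them. It follows that for large $m$ exactly $(k-1)^2$ real parameters are needed, among all formulas that optimize a singular value of a matrix of order $O(m)$ and of bounded degree in the parameters. Without the hypotheses, the problem encodes any system of $k(k-2)$ homogeneous Hermitian quadratic equations. Its exact decision version is $\exists\R$-complete, and under the exponential time hypothesis the best exponent of its running time is $\Theta(k^2)$. The bounds on parameters and time also hold when the whole matrix may be perturbed.
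\end{abstract}

\section{Introduction}

Wilkinson's problem asks for the distance from a matrix to the matrices with a multiple eigenvalue. Once that eigenvalue is fixed, Malyshev \cite{mal} expresses the spectral norm distance as the maximum of a singular value over one real parameter. Lippert \cite{lip2} and Gracia \cite{gra} treated two prescribed eigenvalues in the same way. Extensions to higher multiplicities \cite{ikr,men} and to $k$ eigenvalues \cite{lipk,kmnt,klk} use more parameters, and their general forms rest on nondegeneracy assumptions at the maximizer. See \cite{np} for a recent survey of nearness problems.

Gracia and Velasco \cite{gv} considered a double eigenvalue when only the block $D$ of
\begin{equation}\label{K}
K=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A\in\C^{n\times n},\quad D\in\C^{m\times m},
\end{equation}
may change. Eslahchi and Kokabifar \cite{ek} extended this to a set $\Lambda=\{\lambda_1,\dots,\lambda_k\}$ with $k\le m$. With $E=[0\ \ I_m]^T$, the quantity to be found is
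\[
\rho(K)=\min\{\|\Delta\|:\Lambda\subseteq\sigma(K+E\Delta E^*)\},
\]
where $\|\cdot\|$ is the spectral norm. Their method maximizes the $k$th smallest singular value of a matrix of order $km$ over $k(k-1)/2$ complex parameters. It gives an optimal perturbation if that singular value is simple at the maximizer and its singular vectors satisfy a rank condition. Could a different formula do with far fewer parameters, or a different algorithm avoid a search of dimension about $k^2$?

This paper answers both questions for exact computation. First, $k-1$ of the real parameters are phases and can be dropped. For fixed $k$ and large $m$, no further parameter can be saved by any singular value formula of order $O(m)$ and bounded degree (Theorem \ref{param}). This is so even if the formula need only be correct where the method of \cite{ek} works, and only near one such matrix. The reason is that the algebraic degree of $\rho$ has exact order $m^{(k-1)^2+1}$ (Theorem \ref{degree}). Second, for general $K$ the problem contains every system of $k(k-2)$ homogeneous Hermitian quadratic equations (Theorem \ref{univ}). Under the exponential time hypothesis (ETH), its running time exponent is $\Theta(k^2)$ (Theorem \ref{time}).

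Algebraic degrees of nearness problems have been studied for the Euclidean distance \cite{ed}, and pole placement by static output feedback is NP-hard \cite{fu}. We know of no earlier lower bound on the degree of $\rho$, on the number of parameters, or on the running time for fixed $k$.

Section \ref{sec2} reformulates the method of \cite{ek} and constructs a family of test matrices. Sections \ref{sec3} and \ref{sec4} use this family to prove the two lower bounds. Section \ref{sec5} treats the other diagonal blocks, and Section \ref{sec6} gives examples.

\section{Nearest submatrix and stationary points}\label{sec2}

Throughout, the $\lambda_i$ are distinct, $2\le k\le m$, and $\Lambda$ also denotes $\diag(\lambda_1,\dots,\lambda_k)$. We allow $n=0$, in which case the whole matrix is perturbed. Call $K$ \emph{admissible} if $\Lambda$ meets neither $\sigma(A)$ nor $\sigma(K)$. Singular values $s_j$ are in decreasing order, $X^\dagger$ is the Moore--Penrose inverse, and $\one\in\R^k$ is the vector of ones. A polynomial in $K$ means a polynomial in the real and imaginary parts of its entries.

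\subsection{The lower bound as a Rayleigh quotient}

Let $\Gamma$ be upper triangular, with diagonal $\Lambda$ and entries $-\gamma_{ij}$ for $i<j$. The matrix used in \cite{ek} is
\[
\mathcal S(K,\gamma)=I_k\otimes D-\Gamma\otimes I_m-(I_k\otimes C)(I_k\otimes A-\Gamma\otimes I_n)^{-1}(I_k\otimes B).
\]
Put $\kappa=k(m-1)+1$, and identify vectors of length $km$ with $m\times k$ matrices.

\begin{definition}
An admissible $K$ is \emph{regular} if, for some $\gamma$, the singular value $s_\kappa(\mathcal S(K,\gamma))$ is simple, and its left and right singular vectors $U_\gamma,V_\gamma\in\C^{m\times k}$ have rank $k$ and satisfy $U_\gamma^*U_\gamma=V_\gamma^*V_\gamma$.
\end{definition}

These are the properties on which the construction in \cite{ek} relies. For admissible $K$, set
\[
M_i=D-\lambda_iI-C(A-\lambda_iI)^{-1}B,\qquad G_i(K)=E^*(K-\lambda_iI)^{-1}E=M_i^{-1}.
\]
Since $\det(K-E\Delta E^*-\lambda_iI)=\det(K-\lambda_iI)\det(I-\Delta G_i)$, we have
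\begin{equation}\label{rho}
\rho(K)=\min\{\|\Delta\|:\text{each }\Delta G_i\text{ has the eigenvalue }1\}.
\end{equation}

Now let $G=(G_1,\dots,G_k)$ be any tuple of $m\times m$ matrices. For $W=[w_1,\dots,w_k]\ne0$ and a positive definite $Z\in\C^{k\times k}$, define
\[
V=[G_1w_1,\dots,G_kw_k],\qquad f_G(W,Z)=\frac{\tr(VZV^*)}{\tr(WZW^*)}.
\]
For fixed $Z$ this is a Rayleigh quotient with respect to the inner product $\tr(W'ZW^*)$. Let $\mu_1(Z)\ge\mu_2(Z)\ge\cdots$ be its eigenvalues. At a point where $f_G=\mu$, the derivatives in $W$ and in $Z$ vanish exactly when, respectively,
\begin{equation}\label{stat}
G_j^*VZe_j=\mu WZe_j\quad(1\le j\le k),\qquad V^*V=\mu W^*W.
\end{equation}
We call $(W,Z)$ a \emph{stationary point of level} $\delta>0$ if $W$ has rank $k$ and \eqref{stat} holds with $\mu=\delta^{-2}$. Multiplying $G$ by a positive number preserves the stationary points and rescales all levels by one factor.

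\begin{lemma}\label{reg}
An admissible $K$ is regular if and only if $G(K)$ has a stationary point $(W,Z)$ of some level $\delta$ such that $\delta^{-2}=\mu_k(Z)$ and this eigenvalue is simple. In that case $\rho(K)=\delta=\max_\gamma s_\kappa(\mathcal S(K,\gamma))$.
\end{lemma}

\begin{proof}
The matrices $\Gamma$ are the matrices $\Theta\Lambda\Theta^{-1}$ with $\Theta$ invertible and upper triangular, and
$\mathcal S=(\Theta\otimes I)\diag(M_1,\dots,M_k)(\Theta\otimes I)^{-1}$.
So $\mathcal S$ maps $V\Theta^T$ to $W\Theta^T$. Put $Z=\Theta^T\overline\Theta$. Every $Z\succ0$ arises in this way, by Cholesky factorization. The singular values of $\mathcal S$ are the numbers $\mu_j(Z)^{-1/2}$. Those singular vectors that belong to $\delta=\mu_k(Z)^{-1/2}$ are $V_\gamma=V\Theta^T$ and $U_\gamma=\delta^{-1}W\Theta^T$, where $W$ is a suitably scaled eigenvector. This proves the equivalence.

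The last assertion is the result of \cite{ek}, and we recall the argument. If $\Delta G_iw_i=w_i\ne0$ for all $i$, then $\Delta VH=WH$ for every diagonal $H$. So for each $Z$ we have $f_G\ge\|\Delta\|^{-2}$ on a subspace of dimension $k$, and hence $s_\kappa(\mathcal S(K,\gamma))\le\rho(K)$ for all $\gamma$. At a stationary point, $\Delta=WV^\dagger$ is feasible in \eqref{rho} and has norm $\delta$.
\end{proof}

\subsection{Construction of the test matrices}\label{test}

Let $\Pi=[\Pi_{ij}]_{i,j=1}^k$ be positive definite with blocks of order $\nu$. Write $\Pi=F^*F$, where $F=[F_1,\dots,F_k]$ and $F_i\in\C^{a\times\nu}$. Suppose that $m\ge k\nu+k^2\nu+a$. After appending zero rows to $F$, we may assume equality. Put $J_i=e_i^*\otimes I_\nu$. Let $G_i^\Pi$ be the $m\times m$ matrix with $F_iJ_i$ in its lower left $a\times k\nu$ corner and zeros elsewhere.

To produce such tuples from matrices $K$, fix distinct $\zeta_0,\dots,\zeta_k\notin\Lambda$. Given matrices $H_1,\dots,H_k$ of one size with $b$ columns, put $A_0=\diag(\zeta_1,\dots,\zeta_k)\otimes I_b$ and $B_0=\one\otimes I_b$. The Cauchy matrix $[(\zeta_j-\lambda_i)^{-1}]$ is invertible, so there is a unique $C_0$ with
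\begin{equation}\label{cauchy}
C_0(A_0-\lambda_iI)^{-1}B_0=H_i\qquad(1\le i\le k).
\end{equation}

\begin{lemma}\label{Kt}
For every $n\ge0$ and $0<t\le1$ there is an admissible $K_t$ such that
$\|t^2G_i(K_t)-G_i^\Pi\|\le ct$ for all $i$, and the lower left $a\times k\nu$ corners of $t^2G_i(K_t)$ and $G_i^\Pi$ agree. The constant $c$ depends only on $\Lambda$, the $\zeta_j$ and a bound for $\|\Pi\|$.
\end{lemma}

\begin{proof}
Use \eqref{cauchy} with $H_i=(\zeta_0-\lambda_i)^2F_iJ_i$, and let $K_t=\diag(\zeta_0I_n,D_t)$ with
\[
D_t=\begin{bmatrix}\zeta_0I_{k\nu}&0&0\\ t^{-1}B_0&A_0&0\\ 0&t^{-1}C_0&\zeta_0I_a\end{bmatrix}.
\]
The $(3,1)$ block of $(D_t-\lambda_iI)^{-1}$ is $t^{-2}F_iJ_i$. The other blocks are $O(t^{-1})$.
\end{proof}

The eigenvalues of a test tuple are easy to describe. For a matrix $\Pi$ with $k\times k$ blocks, possibly scalar ones, write $\Pi[Z]=[Z_{ji}\Pi_{ij}]_{i,j}$. For $u=(u_1,\dots,u_k)\in\C^{k\nu}$, write $\hat u=\diag(u_1,\dots,u_k)\in\C^{k\nu\times k}$. Suppose that $T=Z^{-1}$ has unit diagonal. For the tuple $G^\Pi$, the matrix $W_u=\left[\begin{smallmatrix}\hat uT\\0\end{smallmatrix}\right]$ has $V=\left[\begin{smallmatrix}0\\F\hat u\end{smallmatrix}\right]$, and
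\[
\tr(W_uZW_u^*)=\|u\|^2,\qquad \tr(VZV^*)=u^*\Pi[Z]u.
\]
Also $\tr(WZW_u^*)=\sum_iu_i^*J_iw_i'$, where $w_i'$ consists of the first $k\nu$ entries of $w_i$. So every $W$ orthogonal to all the $W_u$ has $V=0$. We have proved the following.

\begin{lemma}\label{eig}
If $Z^{-1}$ has unit diagonal, the nonzero eigenvalues $\mu_j(Z)$ of $G^\Pi$ are those of $\Pi[Z]$. An eigenvector $u$ of $\Pi[Z]$ corresponds to $W_u$, which has rank $k$ if all $u_i$ are nonzero.
\end{lemma}

Put $p_k=(k-1)^2$. The set
\[
\Sigma=\{T\succ0:\ T_{jj}=1\text{ and }T_{1j}>0\text{ for all }j\}
\]
is a manifold of dimension $p_k$. Every $Z\succ0$ whose inverse has no zero in its first row equals $H^{-1}T^{-1}H^{-*}$, where $T\in\Sigma$ and the diagonal matrix $H$ depend smoothly on $Z$. Thus at $Z=T^{-1}$, the directions along $\Sigma$ and the directions $HZ+ZH^*$ with $H$ diagonal span all Hermitian matrices. Moreover $f_G(WH,H^{-1}ZH^{-*})=f_G(W,Z)$. Consequently, \emph{to verify \eqref{stat} it suffices to vary $W$ and $T\in\Sigma$.}

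We shall work near
\[
T_0=(1-\tau)I+\tau\one\one^T,\qquad Z_0=T_0^{-1},\qquad \tau=\frac1{10k}.
\]
The eigenvalues $t_1=1+(k-1)\tau$ and $t_2=1-\tau$ of $T_0$ lie in $[0.95,1.1]$. The off-diagonal entries of $Z_0$ and $T_0^2$ are $-\tau/(t_1t_2)$ and $\tau(t_1+t_2)$. The row sums of $T_0^2[Z_0]$ are $(T_0^2Z_0)_{ii}=1$. Hence
\begin{equation}\label{beta}
T_0^2[Z_0]=I+\beta L,\qquad L=I-\tfrac1k\one\one^T,\qquad \beta=k\tau^2(t_1^{-1}+t_2^{-1})>0.
\end{equation}
Let $\mathcal V$ be the real space of Hermitian $R\in\C^{k\times k}$ with $R[Z_0]\one=0$. Since $Z_0$ has no zero entry, $\dim\mathcal V=p_k$.

\begin{lemma}\label{cot}
The map that sends $R\in\mathcal V$ to the differential at $T_0$ of $T\mapsto\tr(T^{-1}R)$ is an isomorphism onto the cotangent space of $\Sigma$.
\end{lemma}

\begin{proof}
For $R\in\mathcal V$ the diagonal of $RZ_0$ vanishes, so $\tr((HZ_0+Z_0H^*)R)=0$ for diagonal $H$. If the differential along $\Sigma$ also vanishes, then $R$ is orthogonal to all Hermitian matrices, and $R=0$. The two spaces have the same dimension.
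\end{proof}

\begin{lemma}\label{exist}
If $m\ge k^2+2k$, the set of regular matrices has nonempty interior.
\end{lemma}

\begin{proof}
Take $\nu=1$ and $\Pi=T_0^2$. For $T\in\Sigma$ and $Z=T^{-1}$, expanding the right side gives
\[
u^*\Pi[Z]u-\|u\|^2=\|(T_0\hat u-\hat uT)Z^{1/2}\|_F^2 .
\]
If this vanishes for some $u\ne0$, then $\tau u_j=u_iT_{ij}$ for $i\ne j$. So no $u_i$ is zero. Since $T$ is Hermitian, the $|u_i|$ are equal, and $T_{1j}>0$ then gives $T=T_0$.

By Lemma \ref{eig} and \eqref{beta}, $\mu_k(T^{-1})$ therefore has a strict minimum $1$ at $T_0$. There it is simple, with an eigenvector of rank $k$. For every $G$ near $G^\Pi$, this eigenvalue has a local minimum on $\Sigma$ near $T_0$, where it is still positive and simple with an eigenvector of rank $k$. The derivative of a simple eigenvalue is the partial derivative of $f_G$, so this gives a stationary point. By Lemmas \ref{reg} and \ref{Kt}, for small $t$ all matrices near $K_t$ are regular.
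\end{proof}

\section{Number of parameters for $k$ prescribed eigenvalues}\label{sec3}

\subsection{Lower bounds for the algebraic degree}

We first show that an equation satisfied locally by $\rho$ is satisfied by all stationary levels of all admissible matrices. The parametrization used for this is a spectral norm analogue of the Euclidean distance correspondence of \cite{ed}.

\begin{lemma}\label{spread}
Let $\mathcal N$ be a neighborhood of a regular matrix $K_0$. Let $P$ be a polynomial such that $P(K,\rho(K))=0$ for all regular $K\in\mathcal N$. Then $P(K,\delta)=0$ whenever $K$ is admissible and $G(K)$ has a stationary point of level $\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of tuples $\xi=(X,Y,\Omega,\delta)$, where $\delta>0$, the matrix $\Omega$ of order $n+m$ is arbitrary, and $X,Y\in\C^{(n+m)\times k}$ satisfy
\[
Y^*X\text{ is diagonal},\qquad \operatorname{rank}E^*X=\operatorname{rank}E^*Y=k.
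\]
The pairs $(X,Y^*)$ with $X$ of rank $k$ and $Y^*X$ diagonal form a holomorphic vector bundle over a connected complex manifold. The two rank conditions remove a proper complex analytic subset. So $\mathcal I$ is a connected real analytic manifold. As $\Omega$ varies,
\[
K'=X\Lambda X^\dagger+(Y^*)^\dagger\Lambda Y^*(I-XX^\dagger)+(I-YY^\dagger)\Omega(I-XX^\dagger)
\]
runs through all solutions of $K'X=X\Lambda$ and $Y^*K'=\Lambda Y^*$.

Put $V=E^*X$. The matrix $E^*YV^*$ has rank $k$, and its polar decomposition can be written uniquely as
\begin{equation}\label{polar}
E^*YV^*=Q\,(\delta^{-1}VZV^*),\qquad Z\succ0,\quad Q^*Q=VV^\dagger .
\end{equation}
Define $W=\delta QV$ and $K(\xi)=K'+\delta EQE^*$. Since the ranks are constant, $K(\xi)$, $W$ and $Z$ are real analytic on $\mathcal I$. They satisfy $W^*W=\delta^2V^*V$ and
\begin{equation}\label{XY}
E^*Y=\delta^{-2}WZ,\qquad KX=X\Lambda+EW,\qquad Y^*K=\Lambda Y^*+ZV^*E^*.
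\end{equation}
If $K(\xi)$ is admissible, the last two equations give $Ve_j=G_jw_j$ and $E^*Ye_j=G_j^*VZe_j$. So $(W,Z)$ is a stationary point of level $\delta$.

Conversely, every stationary point of an admissible $K$ arises in this way. Indeed, define $X$ and $Y$ by the last two equations of \eqref{XY}. Then $E^*X=V$, and \eqref{stat} gives the first equation. The partial isometry $Q=\delta^{-1}WV^\dagger$ satisfies \eqref{polar}. The matrix $K'=K-\delta EQE^*$ satisfies $K'X=X\Lambda$ and $Y^*K'=\Lambda Y^*$. Hence $Y^*X$ commutes with $\Lambda$ and is diagonal.

Let $\xi_0$ correspond to the stationary point of $K_0$ given by Lemma \ref{reg}. For $\xi$ near $\xi_0$, the matrix $K(\xi)$ is admissible and lies in $\mathcal N$. By continuity, the eigenvalue $\delta^{-2}$ is still simple and equal to $\mu_k(Z)$. So $K(\xi)$ is regular and $\rho(K(\xi))=\delta$. The analytic function $P(K(\xi),\delta)$ thus vanishes near $\xi_0$, and therefore on all of $\mathcal I$.
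\end{proof}

Next we construct matrices with many levels. The last step of the proof is the standard persistence argument for a compact nondegenerate critical manifold; see for instance \cite{ace}.

\begin{lemma}\label{many}
Let $N=\lfloor m/k^4\rfloor\ge1$. There is a nonempty open set of admissible $K$ for which $G(K)$ has stationary points of at least $N^{p_k+1}$ distinct levels.
\end{lemma}

\begin{proof}
Write $p=p_k$.

\emph{Step 1: one crossing of $p+1$ eigenvalues.} Choose $R_0,\dots,R_p$ that span $\mathcal V$ and have sum zero. Take them so small that $\Pi_l=T_0^2+R_l\succ0$ and $\|R_l[Z_0]\|<\beta/2$. By \eqref{beta}, $\Pi_l[Z_0]$ has the simple eigenvalue $1$ with eigenvector $\one$, and its other eigenvalues exceed $1+\beta/2$.

Let $\phi_l(T)$ be the smallest eigenvalue of $\Pi_l[T^{-1}]$. It is analytic near $T_0$ on $\Sigma$, and its differential at $T_0$ is that of $\tr(T^{-1}\Pi_l)/k$. The term $T_0^2$ contributes $-\tr(dT)/k=0$. By Lemma \ref{cot}, the $d\phi_l$ span the cotangent space and sum to zero. They are thus the vertices of a simplex with $0$ in its interior.

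For $c\in\R^{p+1}$ near $(1,\dots,1)$, the implicit function theorem shows that
\[
c_0\phi_0(T)=\dots=c_p\phi_p(T)=\mu
\]
has a unique solution $(T(c),\mu(c))$ near $(T_0,1)$, analytic in $c$. At $T(c)$ the differentials $c_l\,d\phi_l$ still form a simplex with $0$ in its interior. Summing the linearized equations at $(1,\dots,1)$ gives $\partial\mu/\partial c_l=1/(p+1)>0$.

\emph{Step 2: many crossings.} For each $l$ choose distinct $c_{l1},\dots,c_{lN}$ near $1$. For a generic choice, the $N^{p+1}$ numbers $\mu(c_{0j_0},\dots,c_{pj_p})$ are distinct, because the difference of any two is a nonconstant analytic function of the $c_{lj}$.

Put $\nu=(p+1)N$. Let the block $\Pi_{ii'}$ be the diagonal matrix formed by the $(i,i')$ entries of all the $c_{lj}\Pi_l$. Then $\Pi\succ0$, and $\Pi[Z]$ is permutation similar to the direct sum of the $c_{lj}\Pi_l[Z]$. With $a=k\nu$, the tuple $G^\Pi$ fits in order $m$, because
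\[
k\nu+k^2\nu+a=(k^4-2k^2+4k)N\le m.
\]

Fix $(j_0,\dots,j_p)$, let $(T_*,\mu_*)$ be the corresponding solution, and put $\psi_l=c_{lj_l}\phi_l$. By Lemma \ref{eig}, the eigenvalue $\mu_*$ at $T_*$ has multiplicity exactly $p+1$. Near $T_*$, choose a basis of $\C^{m\times k}$ that is orthonormal for $Z=T^{-1}$, is smooth in $T$, and begins with eigenvectors for $\psi_0,\dots,\psi_p$. This is possible because each $\psi_l$ is simple in its own summand. Write the coordinates of a unit vector $W$ as
\[
\sqrt{(1-\|z\|^2)\,\omega_l}\;e^{\mathrm i\vartheta_l}\quad(0\le l\le p),\qquad\text{followed by a vector }z,
\]
where $\omega_l>0$ and $\sum\omega_l=1$. In these coordinates,
\[
f_{G^\Pi}=(1-\|z\|^2)\sum_l\omega_l\psi_l(T)+z^*\mathcal H(T)z,
\]
with $\mathcal H(T)$ Hermitian and $\mathcal H(T_*)-\mu_*I$ invertible.

Let $\omega^*$ be the positive weights with $\sum\omega_l^*\,d\psi_l(T_*)=0$. The function is critical on the whole torus given by $z=0$, $\omega=\omega^*$, $T=T_*$ and arbitrary $\vartheta$. On this torus $W$ has rank $k$, since the eigenvector in each summand is near a nonzero multiple of $\one$. The Hessian in $(z,\omega,T)$ is the direct sum of the form given by $\mathcal H(T_*)-\mu_*I$ and a matrix $\left[\begin{smallmatrix}0&\mathcal J\\ \mathcal J^T&*\end{smallmatrix}\right]$. Here $\mathcal J$ represents the pairing $(\dot\omega,\dot T)\mapsto\sum\dot\omega_l\,d\psi_l(\dot T)$ with $\sum\dot\omega_l=0$. The $d\psi_l$ are affinely independent, so $\mathcal J$ and the Hessian are invertible.

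\emph{Step 3: persistence.} Let $G$ be near $G^\Pi$, and write $f_G$ in the same coordinates. By the implicit function theorem and compactness of the torus, there is a smooth function $\vartheta\mapsto(z,\omega,T)$, close to $(0,\omega^*,T_*)$, along which the derivatives of $f_G$ in $(z,\omega,T)$ vanish. Maximize $f_G$ along it over $\vartheta$. At a maximizer the derivatives in $\vartheta$ vanish as well. As $f_G$ is unchanged by scaling $W$, this is a stationary point, and its level is close to $\mu_*^{-1/2}$.

There are finitely many choices of $(j_0,\dots,j_p)$. So all $G$ near $G^\Pi$ have $N^{p+1}$ distinct levels. By Lemma \ref{Kt}, for small $t$ this applies to $t^2G(K)$ for every $K$ near $K_t$.
\end{proof}

\subsection{Construction of an equation from a formula}

\begin{definition}
A \emph{singular value formula of type} $(p,\ell,e)$ is an expression
\[
\mathcal F(K)=\sup_\theta s_j\big(\mathcal P(K,\theta)/g(K,\theta)\big)\qquad\text{or}\qquad
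\mathcal F(K)=\inf_\theta s_j\big(\mathcal P(K,\theta)/g(K,\theta)\big),
\]
where $\theta$ ranges over the points of $\R^p$ with $g\ne0$. The real scalar $g$ and the entries of the $\ell\times\ell$ matrix $\mathcal P$ are polynomials of degree at most $e$ in $\theta$. Their coefficients are rational functions of $K$, of any degree, with a common real denominator. The formula is \emph{defined} at $K$ if this denominator is nonzero, $g(K,\cdot)\not\equiv0$, and the value is finite.
\end{definition}

A formula may depend on $\Lambda$, $m$ and $n$ in any way. Its extremum need not be attained, and the singular value need not be simple. To cover these cases we use the deformation of the critical point method in real algebraic geometry \cite{bpr}.

\begin{lemma}\label{elim}
For every formula of type $(p,\ell,e)$ there is a nonzero real polynomial $P(K,\delta)$, of degree at most $(8\ell(e+1))^{p+1}$ in $\delta$, such that $P(K,\mathcal F(K))=0$ whenever $\mathcal F(K)$ is defined and positive.
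\end{lemma}

\begin{proof}
The real polynomial $h_0(\delta,\theta)=\delta g\det(\delta^2g^2I-\mathcal P^*\mathcal P)$ has total degree at most $(2\ell+1)(e+1)$. Put $b=2(2\ell+1)(e+1)+2\le8\ell(e+1)$ and, for $\varepsilon>0$,
\[
h=h_0^2-\varepsilon\Big(1+\delta^b+\sum_i\theta_i^b\Big).
\]

Fix $K$ and consider a supremum formula. The set
$\mathcal U=\{(\delta,\theta):h_0\ne0,\ 0<\delta<s_j(\mathcal P/g)\}$
is open and closed in $\{h_0\ne0\}$. The supremum of $\delta$ on $\mathcal U$ is $\mathcal F(K)$, because $h_0(\cdot,\theta)$ has finitely many zeros when $g(K,\theta)\ne0$. The sets $\mathcal U\cap\{h\ge0\}$ are compact and increase to $\mathcal U$ as $\varepsilon\downarrow0$. So the maximum $\delta_\varepsilon$ of $\delta$ on them tends to $\mathcal F(K)$. At a maximizer,
\begin{equation}\label{crit}
h=\frac{\partial h}{\partial\theta_1}=\dots=\frac{\partial h}{\partial\theta_p}=0,
\end{equation}
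since otherwise we could arrange $h>0$ by a small change of $\theta$ and then increase $\delta$. For an infimum formula, use $\mathcal U=\{h_0\ne0,\ \delta>s_j(\mathcal P/g)\}$ and minimize $\delta$.

The equations $\partial h/\partial\theta_i=0$ and $h-b^{-1}\sum_i\theta_i\,\partial h/\partial\theta_i=0$ express $\theta_i^{b-1}$ and $\delta^b$ as polynomials of smaller total degree. Only division by $\varepsilon$ and by constants is needed. Let $\mathbf v$ be the vector of the $b(b-1)^p$ monomials of degree less than $b$ in $\delta$ and less than $b-1$ in each $\theta_i$. Repeated substitution gives a matrix $\mathcal M$ with $\delta\mathbf v=\mathcal M\mathbf v$ at every solution of \eqref{crit}. Its entries are polynomials in $1/\varepsilon$ and in the coefficients of $h_0$. As $\mathbf v$ contains the monomial $1$, we get $\det(\delta_\varepsilon I-\mathcal M)=0$.

Regard $\det(\delta I-\mathcal M)$ as a polynomial in $1/\varepsilon$, with $K$ and $\delta$ indeterminate. It is nonzero, being monic in $\delta$. Clear the denominator in $K$, and let $P(K,\delta)$ be the coefficient of the highest power $\varepsilon^{-r}$ that occurs. Multiplying the last equation by $\varepsilon^r$ and letting $\varepsilon\downarrow0$ gives $P(K,\mathcal F(K))=0$.
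\end{proof}

Conjugating $\Gamma$ by a diagonal unitary matrix does not change the singular values of $\mathcal S(K,\gamma)$. So $\gamma_{12},\gamma_{23},\dots,\gamma_{k-1,k}$ may be taken real, as is familiar from the smallest cases \cite{mal,ikr}. The entries of $\mathcal S$ have degree at most $k-1$ in $\gamma$. By Lemma \ref{reg}, the method of \cite{ek} thus gives a formula of type
\begin{equation}\label{type}
\big((k-1)^2,\ km,\ k-1\big)
\end{equation}
that equals $\rho(K)$ at every regular $K$. We can now prove the main results of this section.

\begin{theorem}\label{degree}
Let $k\ge2$, $n\ge0$ and $m\ge k^4$. The regular matrices have nonempty interior. Let $\mathcal N$ be any neighborhood of any regular matrix. Let $d_{\mathcal N}$ be the least degree in $\delta$ of a nonzero real polynomial $P(K,\delta)$ such that $P(K,\rho(K))=0$ for all regular $K\in\mathcal N$. Then
\[
\lfloor m/k^4\rfloor^{(k-1)^2+1}\le d_{\mathcal N}\le(8k^2m)^{(k-1)^2+1}.
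\]
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{exist}. The upper bound is Lemma \ref{elim} applied to \eqref{type}. Given any such $P$, choose $K$ in the open set of Lemma \ref{many} with $P(K,\cdot)\not\equiv0$. By Lemma \ref{spread}, all its levels are roots of $P(K,\cdot)$.
\end{proof}

\begin{theorem}\label{param}
In the setting of Theorem \ref{degree}, suppose that a formula of type $(p,\ell,e)$ is defined and equal to $\rho(K)$ at every regular $K\in\mathcal N$. Then
\begin{equation}\label{trade}
\big(8\ell(e+1)\big)^{p+1}\ge\lfloor m/k^4\rfloor^{(k-1)^2+1}.
\end{equation}
Consequently, for each $k\ge2$ and $c\ge k^2$ there is $m_0(k,c)$ such that, for $m\ge m_0$, the least $p$ among such formulas with $\ell(e+1)\le cm$ is exactly $(k-1)^2$.
\end{theorem}

\begin{proof}
Since $\rho>0$ at admissible matrices, Lemma \ref{elim} and Theorem \ref{degree} give \eqref{trade}. If $p<(k-1)^2$, its left side is at most $(8cm)^{(k-1)^2}$, which is too small for large $m$. The value $(k-1)^2$ is attained by \eqref{type}.
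\end{proof}

\section{Cost of prescribing $k$ eigenvalues in general}\label{sec4}

We now drop regularity and consider arbitrary algorithms. In this section $k\ge3$ and $q=k(k-2)=p_k-1$.

\subsection{Construction from a system of quadratic equations}

Let $\Phi_1,\dots,\Phi_q$ be Hermitian matrices of order $\nu-1$, and consider the system
\begin{equation}\label{sys}
x^*\Phi_1x=\dots=x^*\Phi_qx=0,\qquad x\ne0.
\end{equation}
Let $z$ be the common diagonal entry of $Z_0$, and now put $R_0=T_0^2-z^{-1}I$. By \eqref{beta}, $R_0[Z_0]=\beta L$, so $R_0\in\mathcal V$. Complete it to a basis $R_0,\dots,R_q$ of $\mathcal V$ with entries in $\Qi$. Define
\begin{equation}\label{Pi}
\Pi=T_0^2\otimes I_\nu+R_0\otimes\diag(1,-2I_{\nu-1})+\Xi,\qquad
\Xi=\varepsilon\sum_{j=1}^qR_j\otimes\diag(0,\Phi_j),
\end{equation}
where $\varepsilon>0$ is rational and so small that $\|\Xi\|\le1/2$ and $\|\Xi[Z_0]\|\le\beta/2$. Since $z^{-1}\in[0.95,1.1]$, the eigenvalues of $T_0^2+R_0$ and $T_0^2-2R_0$ lie in $[0.69,1.47]$. Hence $0\prec\Pi\preceq2I$. Furthermore,
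\[
\Psi:=\Pi[Z_0]-I=\beta L\otimes\diag(2,-I_{\nu-1})+\Xi[Z_0],
\]
and $\Xi[Z_0]$ is supported on $\one^\perp\otimes(0\oplus\C^{\nu-1})$. So $\Psi$ has exactly $k-1$ positive eigenvalues, its kernel is $\one\otimes\C^\nu$, and its other eigenvalues are at most $-\beta/2$.

\begin{lemma}\label{core}
For $\Pi$ as in \eqref{Pi}, the following hold.
\begin{enumerate}
\item[(i)] If \eqref{sys} is solvable, then $\Delta G_i^\Pi w_i=w_i$ for all $i$, for some $\Delta$ of norm $1$ supported in the upper right $k\nu\times a$ corner and some $w_i\neq0$ supported in the first $k\nu$ entries.
\item[(ii)] There are $\eta_0,c>0$, depending only on $k$, with the following property. If $0\le\eta\le\eta_0$, $\|\Delta\|\le1$, and unit vectors $w_i$ satisfy $\|\Delta G_i^\Pi w_i-w_i\|\le\eta$ for all $i$, then some unit vector $x$ satisfies $\varepsilon|x^*\Phi_jx|\le c\sqrt\eta$ for all $j$.
\end{enumerate}
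\end{lemma}

\begin{proof}
For $y=(x_0,x)\in\C\oplus\C^{\nu-1}$ we have
\begin{equation}\label{gram}
(I_k\otimes y)^*\Pi(I_k\otimes y)=\|y\|^2T_0^2+(|x_0|^2-2\|x\|^2)R_0+\varepsilon\sum_j(x^*\Phi_jx)R_j .
\end{equation}

(i) Take a solution with $\|x\|^2=1/3$, let $|x_0|^2=2/3$, and put $u=\one\otimes y$. Then $\hat u$ is an isometry, and by \eqref{gram} so is $Q=F\hat uZ_0$. The corner $\Delta_c=\hat uQ^*$ has norm $1$ and satisfies $\Delta_cF\hat u=\hat uT_0$. So the columns of $W_u$, formed with $T=T_0$, are the required vectors.

(ii) Let $\Delta_c$ be the upper right $k\nu\times a$ corner of $\Delta$. Put $u_i'=J_iw_i'$, where $w_i'$ is the top part of $w_i$ as before. We have $1-\eta\le\|F_iu_i'\|\le\sqrt2\,\|u_i'\|$, so $\|u_i'\|\ge1/2$ for $\eta\le1/4$. Therefore
\[
\|J_i\Delta_cF_iu_i'-u_i'\|\le2\eta\|u_i'\| .
\]
The vectors $(d_1u_1',\dots,d_ku_k')$ with $d_i\in\C$ form a space of dimension $k$. It contains a unit vector $u$ orthogonal to the $k-1$ positive eigenvectors of $\Psi$. Put $V=F\hat u$ and $Y=\Delta_c^*\hat u$. Then
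$\re\tr(Y^*V)=\re\sum_iu_i^*J_i\Delta_cF_iu_i\ge1-2\eta$.
Using $\tr(VZ_0V^*)=1+u^*\Psi u$ and $\tr(T_0\hat u^*\hat u)=1$, we obtain
\[
\|(V-YT_0)Z_0^{1/2}\|_F^2+\tr\big(T_0(\hat u^*\hat u-Y^*Y)\big)+(-u^*\Psi u)=2-2\re\tr(Y^*V)\le4\eta .
\]
Since $Y^*Y\preceq\hat u^*\hat u$, all three terms on the left are nonnegative. So, up to errors of norm $O(\sqrt\eta)$ with constants depending only on $k$,
\[
V=YT_0,\qquad Y^*Y=\hat u^*\hat u,\qquad u=k^{-1/2}\,\one\otimes y
\]
for some unit vector $y=(x_0,x)$. To the same accuracy, $\hat u^*\hat u=I/k$ and $\hat u^*\Pi\hat u=V^*V=T_0^2/k$. Thus \eqref{gram} equals $T_0^2+O(\sqrt\eta)$. The matrices $R_0,\dots,R_q$ are linearly independent, so their coefficients in \eqref{gram} are $O(\sqrt\eta)$. The coefficient of $R_0$ shows that $\|x\|^2=1/3+O(\sqrt\eta)$, and it remains to normalize $x$.
\end{proof}

\begin{theorem}\label{univ}
For every set $\Lambda$ of $k\ge3$ distinct numbers and every system \eqref{sys} of $k(k-2)$ equations, there is an admissible $K$ such that $\rho(K)\le1$ if and only if \eqref{sys} is solvable. If the data lie in $\Qi$, such a $K$ over $\Qi$ can be computed in polynomial time.
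\end{theorem}

\begin{proof}
Let $G_i=G_i^\Pi$, and note that $G_i^2=0$. Use \eqref{cauchy} with $H_i=-(\lambda_i+2)I-3G_i$, and let $K=\left[\begin{smallmatrix}A_0&B_0\\ C_0&0\end{smallmatrix}\right]$. Its Schur complements are $M_i=2I+3G_i$, so $K$ is admissible.

The map $\Delta'\mapsto\Delta=(2\Delta'+I)(2I+\Delta')^{-1}$ is a bijection of the closed unit ball of the spectral norm. Indeed, its inverse is $\Delta\mapsto(2\Delta-I)(2I-\Delta)^{-1}$, and
$I-\Delta^*\Delta=3(2I+\Delta')^{-*}(I-\Delta'^*\Delta')(2I+\Delta')^{-1}$.
Moreover,
\[
(I-G_i\Delta)(2I+\Delta')=(I-2G_i)(M_i+\Delta').
\]
So $\rho(K)\le1$ exactly when some contraction $\Delta$ makes every $I-\Delta G_i$ singular. Now apply Lemma \ref{core} with $\eta=0$.

Apart from the factorization $\Pi=F^*F$, the construction is rational linear algebra. For that step, compute an $LDL^*$ factorization and write each positive pivot $u/v$ as $uv/v^2$. Every power of two is a square or a sum of two equal squares, so the binary expansion writes $uv$ as a sum of $O(1+\log uv)$ squares. This gives $F$ over $\Qi$ with polynomially many rows.
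\end{proof}

\subsection{Lower bounds for the running time}

Consider the following decision problem. Given $\Lambda$ and an admissible $K$ over $\Qi$, and a rational $\delta>0$, is $\rho(K)\le\delta$? Let $\mathcal L$ be the bit length of the input. We use three known results.
\begin{enumerate}
\item[(a)] Whether $r$ quadratic equations with integer coefficients in $N$ unknowns have a real solution can be decided with $N^{O(r)}$ arithmetic operations, on integers whose length is $N^{O(r)}$ times that of the input \cite[Theorem 1.2]{gp}.
\item[(b)] Deciding whether integer polynomials of degree at most two have a common zero in the closed real unit ball is complete for $\exists\R$, the class of problems that reduce to the existential theory of the reals \cite{sch}.
\item[(c)] ETH asserts that 3-SAT in $N$ variables has no $O(2^{c_0N})$ algorithm, for some $c_0>0$. By the sparsification lemma \cite{ipz} and the textbook reduction, it implies that for some $c_1>0$, Subset Sum with $N$ integers of $O(N)$ bits has no $O(2^{c_1N})$ algorithm.
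\end{enumerate}

\begin{theorem}\label{time}
The decision problem is $\exists\R$-complete, and it can be solved in time $\mathcal L^{O(k^2)}$. Under ETH there is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$ and every fixed $\Lambda\subset\Qi$ with $k$ elements, it cannot be solved in time $O(\mathcal L^{ck^2})$, even if $n=0$.
\end{theorem}

\begin{proof}
A matrix $\Delta$ with $\Delta V=W$ and $\|\Delta\|\le\delta$ exists exactly when $W^*W\preceq\delta^2V^*V$. So by \eqref{rho}, $\rho(K)\le\delta$ if and only if
\[
\|w_1\|^2=\dots=\|w_k\|^2=1,\qquad \delta^2V^*V-W^*W=Y^*Y
\]
has a solution $W\in\C^{m\times k}$, $Y\in\C^{k\times k}$. These are $k^2+k$ real quadratic equations. This proves membership in $\exists\R$, and (a) gives the upper bound.

For hardness, homogenize an instance of (b) with a variable $x_0$, and add the equation $x_0^2=\sum_{i\ge1}x_i^2+y^2$ with a new variable $y$. Regard the resulting real symmetric forms as Hermitian forms. Add the equation $\im(\overline\alpha\alpha')=0$ for every pair of variables $\alpha,\alpha'$, so that each solution is a multiple of a real vector. Pad with zero forms to obtain a system \eqref{sys}, and apply Theorem \ref{univ} with $\Lambda=\{1,\dots,k\}$.

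For the lower bound, fix $k$ and $\Lambda$. Implied constants may depend on both. We split the items into groups, as in the lower bound for $d$-SUM in \cite{pw}. Divide a Subset Sum instance with $N$ items and target $b_*$ into $r=\lfloor(q-1)/4\rfloor$ groups of nearly equal size. List the at most $2^{\lceil N/r\rceil}$ subset sums $b_{l1},b_{l2},\dots$ of group $l$. We must decide whether one number from each list can be chosen with total $b_*$. Let $\mathcal B=2^{O(N)}$ be at least $2$ and bound all these numbers in absolute value. In complex unknowns $\alpha,\xi_{lj},y_l$, impose for each $l$
\begin{gather*}
\sum_j|\xi_{lj}|^2=|\alpha|^2,\qquad \sum_jb_{lj}|\xi_{lj}|^2=\re(\overline\alpha y_l),\\
\sum_jb_{lj}^2|\xi_{lj}|^2=|y_l|^2,\qquad \im(\overline\alpha y_l)=0,
\end{gather*}
and also $\sum_l\re(\overline\alpha y_l)=b_*|\alpha|^2$. These are $4r+1\le q$ homogeneous Hermitian equations, whose matrices have norm $O(\mathcal B^2)$. A valid choice from the lists gives a solution with $\alpha=1$.

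Conversely, suppose that a unit vector satisfies all the equations within $\eta$, where $\mathcal B^4\eta$ is below a small constant. The first and third equations give $|\alpha|^{-2}=O(\mathcal B^2)$. After dividing the vector by $\alpha$, the errors are $O(\mathcal B^2\eta)$, and $\re y_l=O(\mathcal B)$. Expanding the square gives
\[
\sum_j|\xi_{lj}|^2(b_{lj}-\re y_l)^2=O(\mathcal B^4\eta),\qquad \sum_j|\xi_{lj}|^2\ge\tfrac12 .
\]
So each $\re y_l$ is within $O(\mathcal B^2\sqrt\eta)$ of a member of list $l$. The total of these members is an integer at distance less than $1$ from $b_*$, and hence equals $b_*$.

Form \eqref{Pi} with $\varepsilon^{-1}=O(\mathcal B^2)$ and with $F$ over $\Qi$. Take $K_t$ from Lemma \ref{Kt} with $n=0$ and $t=c'\mathcal B^{-12}$, where $c'>0$ is a small rational constant. If the Subset Sum instance is solvable, Lemma \ref{core}(i) and the equality of corners in Lemma \ref{Kt} give $\rho(K_t)\le t^2$. If $\rho(K_t)\le t^2$, then Lemma \ref{core}(ii) applies with error $O(t)$. It yields a unit vector that satisfies our equations within $O(\mathcal B^2\sqrt t)=O(\sqrt{c'}\,\mathcal B^{-4})$, so the instance is solvable.

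The length of $K_t$ and the time needed to compute it are $O((N2^{N/r})^{c_2})$, with an absolute exponent $c_2$. Put $c=c_1/(10c_2)$, and take $k$ so large that $r\ge k^2/5$ and $ck^2\ge1$. An $O(\mathcal L^{ck^2})$ algorithm would solve Subset Sum in time $N^{O(1)}2^{c_1N/2}$, contrary to (c).
\end{proof}

\section{Changing an arbitrary main diagonal block}\label{sec5}

Let $K$ have diagonal blocks $A_{11},A_{22},\dots$, of which only $A_{ii}$ may change. As in \cite{ek}, a permutation similarity moves $A_{ii}$ to the position of $D$ in \eqref{K}. This only relabels the entries of $K$, so it preserves algebraic degrees, types of formulas and input lengths. All the theorems above therefore hold for any chosen block, with $m$ equal to its order. In the definition of admissibility, $A$ is then the whole principal submatrix complementary to $A_{ii}$.

\section{Examples and scope of the bounds}\label{sec6}

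The table compares the number of real parameters in \cite{ek} with the minimum from Theorem \ref{param}. It also gives the order of the degree from Theorem \ref{degree}.

\begin{center}
\begin{tabular}{l|cccc}
number of prescribed eigenvalues&$2$&$3$&$4$&$5$\\ \hline
real parameters in \cite{ek}&$2$&$6$&$12$&$20$\\
least possible number&$1$&$4$&$9$&$16$\\
order of the algebraic degree&$m^2$&$m^5$&$m^{10}$&$m^{17}$
\end{tabular}
\end{center}

For instance, the numerical experiment of \cite{ek} has $k=3$ and reports the maximizer $\gamma_{12}=5.7459$, $\gamma_{23}=1.2047$, $\gamma_{13}=-9.5084-0.9111\mathrm i$. These are four real numbers. For large $m$, no formula of order $O(m)$ and bounded degree can do with three.

Passing to matrices of polynomial order saves at most a constant factor. If $\ell(e+1)\le m^c$, then \eqref{trade} gives $p+1\ge((k-1)^2+1)/c$ for all large $m$. So for no fixed $c$ can $o(k^2)$ parameters suffice.

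\begin{remark}
Theorem \ref{param} is asymptotic in $m$. We have not optimized the constants, and the threshold $m_0$ that they give is very large. Both lower bounds concern exact computation, and neither excludes fast approximation to low accuracy. The matrices of Section \ref{sec4} are not claimed to be regular, so Theorem \ref{time} does not bound the cost of a local search on regular matrices.
\end{remark}

\end{document}
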